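# A necessary and sufficient condition for $C_0^1$ minimizers to be $W_0^{1,p}$ minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brezis and Nirenberg [1] deduced from elliptic regularity that the $C_0^1$ local minimizers of a semilinear functional are $H_0^1$ local minimizers. We prove a converse for scalar functionals $\int W(x,\nabla u)-F(x,u)$ on arbitrary bounded domains, where $W$ is measurable in $x$ and strictly convex, $p$-coercive and doubling in the gradient. With zero boundary values, $C_0^1$ minimizers are $W_0^{1,p}$ minimizers for every nonlinearity of at most critical growth if and only if the solutions with bounded right-hand side are stable in the Lipschitz norm under perturbations of one sign. As applications, we obtain exact criteria for divergence operators with measurable coefficients and for the $p$-Laplacian. For continuous coefficients in a $C^1$ domain, the Brezis–Nirenberg theorem holds for analytic nonlinearities but can fail for smooth ones. For integrands $W(\nabla u)$ with Hölder continuous derivative, it forces Lipschitz solutions to be $C^1$.

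*Mathematics Subject Classifications:* 35J60, 35B65, 49K20.
*Key words:* $W_0^{1,p}$ minimizer, $C_0^1$ minimizer, convex integrand, Lipschitz regularity, obstacle problem.

## 1 Introduction

Every ball of $W_0^{1,p}(\Omega)$ contains functions of arbitrarily large slope, and a ball of $C_0^1(\Omega)$ does not. Nevertheless, Brezis and Nirenberg [1] proved that in a smooth domain each $C_0^1$ local minimizer of $\int\frac12|\nabla u|^2-F(x,u)$, with $F$ of at most critical growth, is an $H_0^1$ local minimizer. This depends on more than the form of the functional. As an example, take in cylindrical coordinates
$$\Omega=\{0<r<1,\ 0<\vartheta<\tfrac{3\pi}2,\ 0<x_3<1\}\subset\mathbb R^3,\qquad \Phi(u)=\frac12\int_\Omega(|\nabla u|^2-\lambda_1u^2)-\frac16\int_\Omega u^6,$$
where $\lambda_1$ is the first Dirichlet eigenvalue. Its eigenfunction is $\phi=J_{2/3}(jr)\sin(2\vartheta/3)\sin\pi x_3$, with $j$ the first positive zero of the Bessel function. Since $\Phi(t\phi)<0$ for $t\ne0$, zero is not an $H_0^1$ local minimizer.

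Now let $z\in C_0^1$ with $|\nabla z|\le\delta$, and write $z=t\phi+y$ with $\int y\phi=0$. Then $|t|+\|\nabla y\|_2\le C\delta$. We have $|\nabla\phi|\ge cr^{-1/3}$ when $r$ is small and $\frac14<x_3<\frac34$, so $|\nabla y|\ge\delta$ on a set of volume $c(t/\delta)^6$. Hence $t^6\le C\delta^4\|\nabla y\|_2^2$, and the Sobolev inequality gives
$$\Phi(z)\ge c\|\nabla y\|_2^2-Ct^6-C\|\nabla y\|_2^6\ge(c-C\delta^4)\|\nabla y\|_2^2 .$$
Thus zero is a $C_0^1$ local minimizer.

The theorem of [1] is the usual link between the sub and super solution method and critical point theory [2], and it has been extended one operator at a time. García Azorero, Peral and Manfredi [3] treated the $p$-Laplacian. Li and Xuan [4] treated the $p$-Laplacian and divergence operators with smooth coefficients, and gave a functional, not of integral type, for which the conclusion fails. Brock, Iturriaga and Ubilla [5] found a proof that needs regularity only for the unperturbed operator. For variable exponents see [6, 7], and for the fractional $p$-Laplacian and further references see [8].

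All these results are sufficient conditions, and they rest on a global regularity theorem. To our knowledge, no converse is known. In this paper we show that regularity is necessary, and we determine exactly how much is needed.

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be any bounded connected open set, and let $1<p<\infty$. Throughout the paper $W:\Omega\times\mathbb R^n\to[0,\infty)$ is measurable in $x$, strictly convex in $\xi$, and satisfies, for some $\theta,K>0$,
$$\begin{gathered}W(x,0)=0,\qquad W(x,\xi)\ge\theta|\xi|^p-K,\qquad W(x,\xi)\le K\ \text{ if }|\xi|\le1,\\ W(x,\pm2\xi)\le K(1+W(x,\xi)).\end{gathered}\tag{1.1}$$
This allows anisotropic, variable exponent, double phase and nondifferentiable integrands. By convexity,
$$W(x,\xi\pm\eta)\le C\,(1+W(x,\xi)+W(x,\eta)).\tag{1.2}$$
A Carathéodory function $f$ is called *admissible* if $|f(x,s)|\le C(1+|s|^{q-1})$, where $q=np/(n-p)$ if $p<n$ and $q>p$ is arbitrary otherwise. We fix a Lipschitz function $u_*$ on $\mathbb R^n$ and define, on $u_*+W_0^{1,p}(\Omega)$,
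$$J(u)=\int_\Omega W(x,\nabla u),\qquad\Phi(u)=J(u)-\int_\Omega F(x,u),\qquad F(x,u)=\int_0^uf(x,s)\,ds .$$
A function $u_0$ with $J(u_0)<\infty$ is an *$X$ minimizer* if $\Phi(u_0)\le\Phi(u_0+z)$ for all $z$ near $0$ in $X$. We say that *the principle holds for $f$* if every $C_0^1$ minimizer of $\Phi$ is a $W_0^{1,p}$ minimizer.

Let $\mathrm{Lip}_0$ be the space of Lipschitz functions on $\mathbb R^n$ that vanish outside $\Omega$, with norm $\|z\|_{\rm Lip}=\|\nabla z\|_\infty$. We put $\|z\|_{\rm Lip}=\infty$ for all other $z$. For $g\in L^\infty(\Omega)$, let $Sg$ be the unique minimizer of $J(u)-\int gu$.

**Definition.** $S$ is *stable at $g_0$* if $\|Sg_k-Sg_0\|_{\rm Lip}\to0$ whenever $(g_k)$ is bounded in $L^\infty$, $g_k\to g_0$ a.e., and for each $k$ either $Sg_k\ge Sg_0$ or $Sg_k\le Sg_0$.

Our main result, Theorem 2.2, states that for $u_*=0$ *the principle holds for all admissible $f$ if and only if $S$ is stable at every $g_0$*. Theorem 2.1 is the same equivalence at a single solution, for any $u_*$.

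In Sections 3 and 4 we return to the two functionals of [4], with no smoothness of the coefficients or of the domain. For them the sign condition in the definition can be dropped. For divergence operators we also find the exact criteria for equicontinuous and for Lipschitz nonlinearities, and we show that $W^{1,r}$ regularity for all finite $r$ suffices for analytic ones.

Finally, let $W=W(\xi)$ have a locally Hölder continuous gradient. We prove that stability at a Lipschitz solution forces that solution to be $C^1$. Using a singular minimizer of Mooney [9], we deduce that the principle fails for a uniformly convex $W(\xi)$ in a ball of $\mathbb R^4$, with smooth nonzero boundary values.

The proofs use the lattice structure of $J$. The sufficiency uses a Lewy–Stampacchia argument; the role of submodularity in such arguments was identified by Gigli and Mosconi [10]. For the necessity we build a nonlinearity out of a chain of obstacle problems. This is akin to the classical fields of extremals, and to the separable minorants of submodular functions in [11].

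We shall need the following lemmas. The set $\mathcal B_\delta=\{z:\|z\|_{\rm Lip}\le\delta\}$ is compact in the uniform norm. We write $\wedge,\vee$ for minimum and maximum, and $d(x)=\operatorname{dist}(x,\partial\Omega)$.

**Lemma 1.1** *Let $J(u_0)<\infty$. Then $u_0$ is a $C_0^1$ minimizer if and only if, for some $\delta>0$, $\Phi(u_0)\le\Phi(u_0+z)$ for all $z\in\mathcal B_\delta$.*

**Lemma 1.2** *If $u_k\to u$ in $L^1$ and $\limsup J(u_k)\le J(u)<\infty$, then $W(x,\nabla u_k)\to W(x,\nabla u)$ in $L^1$ and $u_k\to u$ in $W^{1,p}$.*

**Lemma 1.3** *(a) If $u$ minimizes $y\mapsto J(y)-\int gy$ and $|g|\le C(1+|u|^{q-1})$, then $u\in L^\infty$.*

*(b) Let $f$ be admissible, $u_0\in L^\infty$, $J(u_k)<\infty$ and $u_k-u_0\to0$ in $W_0^{1,p}$. For large $k$ there are uniformly bounded $\tilde u_k\in u_*+W_0^{1,p}$ with $|\tilde u_k-u_0|\le|u_k-u_0|$ and $\Phi(\tilde u_k)\le\Phi(u_k)$.*

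These three lemmas are proved in the appendix. The second goes back to Visintin [12]. The next one is Stampacchia's iteration lemma [13, Lemme 4.1].

**Lemma 1.4** *Let $Y\ge0$ be nonincreasing on $[0,1]$, with $Y(s)\le C(s-t)^{-\kappa}Y(t)^{1+\beta}$ for $t<s$, where $\kappa,\beta>0$. If $Y(0)$ is small enough in terms of $C,\kappa,\beta$, then $Y(1)=0$.*

## 2 Convex integrands

In this section $W$ is any integrand as in (1.1). Our main theorems are the following.

**Theorem 2.1** *Let $g_0\in L^\infty(\Omega)$ and $u_0=Sg_0$. The following are equivalent.*

*(i) $S$ is stable at $g_0$.*

*(ii) For every admissible $f$ with $f(\cdot,u_0)=g_0$, if $u_0$ is a $C_0^1$ minimizer of $\Phi$, then it is a $W_0^{1,p}$ minimizer.*

*(iii) The statement in (ii) holds for bounded $f$.*

**Theorem 2.2** *Let $u_*=0$. The principle holds for all admissible $f$ if and only if $S$ is stable at every $g_0\in L^\infty(\Omega)$. In that case $Sg\in\mathrm{Lip}_0$ for every $g\in L^\infty(\Omega)$.*

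Fix $g_0$ and $u_0=Sg_0$. By Lemma 1.3(a), every $Sg$ is bounded. Put
$$E(z)=J(u_0+z)-J(u_0)-\int_\Omega g_0z\quad\text{for }z\in W_0^{1,p},$$
and $E=\infty$ on the rest of $L^1$. This functional is strictly convex on its domain and lower semicontinuous in $L^1$, and $E(z)\ge c\|\nabla z\|_p^p-C$. All the minimizers used below therefore exist by the direct method. For $\gamma\in L^\infty$, the relation $\gamma\in\partial E(v)$ means that $u_0+v=S(g_0+\gamma)$. We use four facts.

**(E1)** $E(y\wedge z)+E(y\vee z)=E(y)+E(z)$, and $E(z)=E(z\wedge c)+E((z-c)^+)$ for constants $c\ge0$. Both identities follow from the locality of the gradient.

**(E2)** $E(z)>0$ for $z\ne0$, and $E(z_k)\to0$ implies $z_k\to0$ in $W_0^{1,p}$. Indeed, compactness and lower semicontinuity give $z_k\to0$ in $L^1$, and then Lemma 1.2 applies.

**(E3)** Let $y$ minimize $E-\int\alpha\,\cdot$ on a convex set $\mathcal K_1$, and let $z$ minimize $E-\int\beta\,\cdot$ on a convex set $\mathcal K_2$, with finite minima. If $\alpha\le\beta$, $y\wedge z\in\mathcal K_1$ and $y\vee z\in\mathcal K_2$, then $y\le z$. Indeed, by (E1), replacing $(y,z)$ by $(y\wedge z,y\vee z)$ changes the sum of the two functionals by $\int(\alpha-\beta)(y-z)^+\le0$, and minimizers are unique. In particular $S$ preserves order.

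**(E4)** If $0\le\rho\in L^\infty$ and $E(w)\le E(z)+\int\rho|z-w|$ for all $z$, then there is $\gamma\in\partial E(w)$ with $|\gamma|\le\rho$. This is the sum rule for subdifferentials, which applies because the last term is convex and continuous on $L^1$.

Our hypotheses are invariant under $u\mapsto-u$, with the corresponding change of $W,f,u_*$. So it is enough to treat one of the two signs.

The first lemma replaces arbitrary competitors by solutions which lie on one side of $u_0$.

**Lemma 2.3** *Let $f$ be admissible with $f(\cdot,u_0)=g_0$, and suppose that $u_0$ is not a $W_0^{1,p}$ minimizer. Then there are uniformly bounded functions $w_k$ of one sign, tending to $0$ in $W_0^{1,p}$ and a.e., and $\gamma_k\in\partial E(w_k)$, such that*
$$\Phi(u_0+w_k)<\Phi(u_0),\qquad|\gamma_k|\le|f(x,u_0+w_k)-f(x,u_0)|.\tag{2.1}$$

**Proof. 1.** Write
$$\Psi(z)=\Phi(u_0+z)-\Phi(u_0)=E(z)-\int_\Omega G(x,z),\qquad G(x,s)=F(x,u_0+s)-F(x,u_0)-g_0s .$$
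By Lemma 1.3(b) there are $v_k\to0$ in $L^1$ with $|v_k|\le M$ and $\Psi(v_k)<0$. Since $\Psi(v)=\Psi(v\vee0)+\Psi(v\wedge0)$, we may assume $v_k\ge0$.

Let $b_k$ minimize $E$ on $\{z\ge v_k\}$. By (E1) and (E2), $b_k\le M$. Moreover $E(b_k)\le E(v_k)\le C\|v_k\|_1$, so $b_k\to0$ in $W_0^{1,p}$.

Let $w_k$ minimize $\Psi$ on $\{0\le z\le b_k\}$. This set contains $v_k$, so $\Psi(w_k)<0$. Hence $E(w_k)\le C\|b_k\|_1\to0$. Thus $w_k\to0$ in $W_0^{1,p}$, and a.e. along a subsequence.

**2.** Put $h_k=f(x,u_0+w_k)-g_0$. Varying $w_k$ along segments and using the convexity of $E$, we get
$$E(z)-E(w_k)\ge\int_\Omega h_k(z-w_k)\qquad\text{if }0\le z\le b_k .$$
For arbitrary $z\in W_0^{1,p}$ let $\hat z=z^+\wedge b_k$. The definition of $b_k$ gives $E(z^+\vee b_k)\ge E(b_k)$. By (E1), it follows that $E(\hat z)\le E(z^+)\le E(z)$. Also $|\hat z-w_k|\le|z-w_k|$. Therefore $E(w_k)\le E(z)+\int|h_k||z-w_k|$, and (E4) gives $\gamma_k$. $\square$

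The second lemma goes the other way. It turns any steep solution into a nonlinearity for which that solution lowers the energy, while no element of $\mathcal B_\delta$ does.

**Lemma 2.4** *Let $\delta,\epsilon>0$, $v\ge0$, $\gamma\in\partial E(v)$ and $v\notin\mathcal B_\delta$. There are $\eta>0$ and a function $G(x,s)$, measurable in $x$ and smooth in $s$, such that $G=0$ for $s\le\eta$, $|\partial_sG|\le|\gamma(x)|+\epsilon$, $\partial_s^2G$ is bounded, and*
$$\int_\Omega G(x,z)<E(z)\quad\text{for all }z\in\mathcal B_\delta\setminus\{0\},\qquad\int_\Omega G(x,v)>E(v).$$

**Proof. 1.** We first separate $v$ from $\mathcal B_\delta$. The set $\{z\in\mathcal B_\delta:z\le v\text{ a.e.}\}$ is compact, contains $0$ and is closed under $\vee$. So it has a largest element $z^*\ge0$. Since $z^*\ne v$, there is $a>0$ with $|\{v>z^*+a\}|>0$.

On the compact set $\{z\in\mathcal B_\delta:\max(z-z^*)\ge a\}$, the continuous functional $\int(z-v)^+$ is positive. Hence it is at least some $\mu>0$ there. Choose $0<\kappa\le\epsilon$ with $\kappa\int z^+\le\epsilon\mu$ on $\mathcal B_\delta$, and set
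$$P(x,s)=\kappa(s-z^*(x)-a)^+-\epsilon(s-v(x))^+ .$$
Then $P$ is $\epsilon$-Lipschitz in $s$ and vanishes for $s\le0$, and
$$\int_\Omega P(x,z)\le0\quad\text{for }z\in\mathcal B_\delta,\qquad\int_\Omega P(x,v)>0.\tag{2.2}$$

**2.** Next we construct a minorant of $E$ which is almost exact at $v$. Let $\rho=|\gamma|$, and fix an integer $N$ with $\frac1N\int\rho v<\int P(x,v)$. For $i=0,\dots,N$ let $y_i$ minimize $E(y)-\frac iN\int\rho y$ on $\{0\le y\le v\}$. Then $y_0=0$. Also $y_N=v$, because $E(y)-E(v)\ge\int\gamma(y-v)\ge\int\rho(y-v)$ for $y\le v$. Define
$$G_0(x,s)=\frac{\rho(x)}N\sum_{i=1}^N\big(s\wedge v(x)-y_i(x)\big)^+-\rho(x)\,(s-v(x))^+ .$$
This function is $\rho(x)$-Lipschitz in $s$ and vanishes for $s\le0$. We claim that
$$\int_\Omega G_0(x,z)\le E(z)\quad\text{for all }z\ge0,\qquad\int_\Omega G_0(x,v)\ge E(v)-\frac1N\int_\Omega\rho v.\tag{2.3}$$

Suppose first that $0\le z\le v$. Let $z_i$ minimize $E(y)-\frac iN\int\rho y$ on $\{0\le y\le z\}$, and let $e_i$ be the minimum. By (E3), $z_i\le y_i$. Testing each problem with the minimizer of the adjacent one gives
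$$\frac1N\int_\Omega\rho z_{i-1}\le e_{i-1}-e_i\le\frac1N\int_\Omega\rho z_i .\tag{2.4}$$
We sum the right-hand inequalities and use $e_0=0$ and $e_N\le E(z)-\int\rho z$. This yields
$$E(z)\ge\frac1N\sum_{i=1}^N\int_\Omega\rho(z-z_i)\ge\frac1N\sum_{i=1}^N\int_\Omega\rho(z-y_i)^+=\int_\Omega G_0(x,z).$$
For general $z\ge0$, (E1) gives
$$E(z)=E(z\wedge v)+E(z\vee v)-E(v)\ge\int_\Omega G_0(x,z\wedge v)+\int_\Omega\gamma(z-v)^+\ge\int_\Omega G_0(x,z).$$
Finally take $z=v$, so that $z_i=y_i$ and $e_N=E(v)-\int\rho v$. Summing the left-hand inequalities in (2.4) gives $E(v)\le\frac1N\sum_{i=0}^{N-1}\int\rho(v-y_i)$. This proves (2.3).

**3.** Let $G_1=G_0+P$. By the choice of $N$, $\int G_1(x,v)>E(v)$. If $z\in\mathcal B_\delta\setminus\{0\}$ and $\tau>0$, then $(z-\tau)^+\in\mathcal B_\delta$. So (2.2), (2.3), (E1) and (E2) give
$$\int_\Omega G_1(x,z-\tau)\le E((z-\tau)^+)=E(z)-E(z\wedge\tau)<E(z).$$
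Set $G(x,s)=\int G_1(x,s-\tau)\psi(\tau)\,d\tau$, where $\psi$ is a smooth probability density supported in $[\eta,2\eta]$. For small $\eta$ we still have $\int G(x,v)>E(v)$, and $G$ has all the stated properties. $\square$

**Proof of Theorem 2.1. 1.** Assume (i). If $u_0$ is not a $W_0^{1,p}$ minimizer, take $w_k,\gamma_k$ from Lemma 2.3. By (2.1), $(\gamma_k)$ is bounded and tends to $0$ a.e. Hence $\|w_k\|_{\rm Lip}\to0$. By Lemma 1.1, $u_0$ is not a $C_0^1$ minimizer. So (i) implies (ii), and clearly (ii) implies (iii).

**2.** Assume that (i) fails. Then we may suppose that there are $\delta,M>0$, $v_k\ge0$ and $\gamma_k\in\partial E(v_k)$ with
$$|\gamma_k|\le M,\qquad\gamma_k\to0\ \text{a.e.},\qquad v_k\notin\mathcal B_\delta .$$
Each $v_k$ is bounded. From $E(v_k)\le\int\gamma_kv_k$ we see that $(v_k)$ is bounded in $L^p$, and then that $E(v_k)\to0$. So $v_k\to0$ in $W_0^{1,p}$. Let $G_k$ be given by Lemma 2.4 for $v_k$ and $\epsilon=2^{-k}$. It remains to combine infinitely many $G_k$ into one function.

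For $H(x,s)$ of class $C^1$ in $s$ with $H(x,0)=0$, put $\|H\|=\int_\Omega\sup_s|\partial_sH|\,dx$. Then $|\int H(x,z)|\le\|H\|\,\|z\|_\infty$. Starting from $H_0=0$ and $\eta_0=1$, we construct indices $k_1<k_2<\cdots$, numbers $\eta_j>0$ and functions $H_j$ such that:

(a) $H_j=0$ for $s\le\eta_j$, and $|\partial_sH_j|\le M+2-2^{1-j}$;

(b) $\int H_j(x,z)<E(z)$ for $z\in\mathcal B_\delta\setminus\{0\}$;

(c) $\sigma_j:=\int H_j(x,v_{k_j})-E(v_{k_j})>0$ for $j\ge1$;

(d) $\|H_j-H_{j-1}\|\,\|v_{k_i}\|_\infty\le2^{-j}\sigma_i$ for $1\le i<j$.

**3.** Given $H_{j-1}$, and $k\ge j$, set
$$D_j=\{v_k>\eta_{j-1}\}\cup\{|\gamma_k|>2^{-j}\},\qquad H_j=\chi_{\Omega\setminus D_j}H_{j-1}+G_k .$$
Property (a) holds, because $|\partial_sG_k|\le2^{1-j}$ outside $D_j$ and $|\partial_sG_k|\le M+2^{-j}$ on $D_j$. Property (c) holds with $k_j=k$, because $H_j(x,v_k)=G_k(x,v_k)$.

As $k\to\infty$, both $|D_j|$ and $\|H_j-H_{j-1}\|$ tend to $0$. So for large $k$ we have (d) and $|D_j|\le2^{-j}$.

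If $z\in\mathcal B_\delta\setminus\{0\}$ and $\max z\le\eta_{j-1}$, then $H_j(x,z)=G_k(x,z)$, and (b) follows from Lemma 2.4. On the compact set $\{z\in\mathcal B_\delta:\max z\ge\eta_{j-1}\}$, the functional $E(z)-\int H_{j-1}(x,z)$ is lower semicontinuous and positive. It is therefore bounded away from $0$, and (b) holds on this set too when $k$ is large. We fix such a $k=k_j$.

**4.** Almost every $x$ lies in only finitely many $D_j$. For such $x$, the functions $\partial_sH_j(x,\cdot)$ converge uniformly. Their limit $h$ is a bounded Carathéodory function with $h(x,0)=0$. Let $H(x,s)=\int_0^sh(x,t)\,dt$. By dominated convergence and (b)–(d),
$$\int_\Omega H(x,z)\le E(z)\quad\text{on }\mathcal B_\delta,\qquad\int_\Omega H(x,v_{k_i})-E(v_{k_i})\ge(1-2^{-i})\sigma_i>0 .$$
Take $f(x,s)=g_0(x)+h(x,s-u_0(x))$. Then $\Phi(u_0+z)-\Phi(u_0)=E(z)-\int H(x,z)$. So $u_0$ is a $C_0^1$ minimizer and not a $W_0^{1,p}$ minimizer, and (iii) fails. $\square$

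**Remark 2.1** If $\gamma_k\to0$ and $v_k\to0$ uniformly, the sets $D_j$ can be taken empty. Then $h=\sum_j\partial_sG_{k_j}$ converges uniformly, so the functions $h(x,\cdot)$ are uniformly equicontinuous.

**Proof of Theorem 2.2.** The necessity is contained in Theorem 2.1. Suppose that $S$ is stable everywhere.

**1.** Let $g\le g'$ and $g_t=(1-t)g+tg'$. The functions $Sg_t$ are ordered, so stability gives $Sg_s-Sg_t\in\mathrm{Lip}_0$ for $s$ near $t$. As $[0,1]$ is connected, $Sg'-Sg\in\mathrm{Lip}_0$. We apply this to $0\le g^+$ and to $g\le g^+$. Since $S0=0$, we get $Sg\in\mathrm{Lip}_0$ for all $g\in L^\infty$.

**2.** Let $u_0$ be a $C_0^1$ minimizer and $g_0=f(\cdot,u_0)\in L^{q/(q-1)}$. By Lemma 1.1 and convexity,
$$J(u_0+z)-J(u_0)\ge\int_\Omega g_0z\tag{2.5}$$
for $z\in\mathrm{Lip}_0$. Now let $z\in W_0^{1,p}$ with $J(z)<\infty$, and let $z_j$ minimize $J(y)+j\|y-z\|_1$. By (E4), applied to $E=J$, we have $z_j\in S(L^\infty)\subset\mathrm{Lip}_0$. Also $J(z_j)+j\|z_j-z\|_1\le J(z)$. By Lemma 1.2, (1.2) and Vitali's theorem, $z_j\to z$ in $W_0^{1,p}$ and $J(u_0+z_j)\to J(u_0+z)$. So (2.5) holds for $z$.

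By (1.2), every function of finite energy is of the form $u_0+z$ with $J(z)<\infty$. Lemma 1.3(a) now shows that $u_0$ is bounded. Hence $g_0\in L^\infty$ and $u_0=Sg_0$, and Theorem 2.1 applies. $\square$

**Remark 2.2** If $S$ maps bounded subsets of $L^\infty$ to precompact subsets of $C_0^1$, then it is stable. This is how the global $C^{1,\alpha}$ estimates, such as those of [14], give back the results on minimizers in [1, 3, 4].

## 3 Divergence elliptic operators

In this section $u_*=0$, $p=2$ and
$$\Phi(u)=\int_\Omega\Big[\frac12A(x)\nabla u\cdot\nabla u-F(x,u)\Big]dx,\qquad Lu=-\operatorname{div}(A\nabla u),$$
where $A$ is symmetric, bounded, measurable and uniformly elliptic. A term $c(x)u^2$ with $c\in L^\infty$ can be included in $F$. Here $S=L^{-1}$. A $C_0^1$ minimizer $u_0$ is a weak solution of $Lu=f(x,u)$. So it is bounded by Lemma 1.3(a), and Lemma 2.3 applies to it.

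We use two classical facts [15, Theorems 8.16 and 8.38]. First, $\|L^{-1}g\|_\infty\le C\|g\|_{L^n}$. Consequently the functions $w_k$ of Lemma 2.3 tend to $0$ uniformly. Second, for $V\in L^\infty$ the first eigenvalue of $L-V$ is simple and has a positive eigenfunction.

We call $\phi\in H_0^1\setminus\{0\}$ a *ground state* with potential $V\in L^\infty$ if $\phi\ge0$ and $L\phi=V\phi$. Such a $\phi$ is bounded and is a first eigenfunction of $L-V$.

**Theorem 3.1** *(a) The principle holds for all admissible $f$ if and only if $L^{-1}$ is a compact operator from $L^\infty$ to $\mathrm{Lip}_0$.*

*(b) It holds for all admissible $f$ such that the functions $f(x,\cdot)$ are equicontinuous on bounded intervals if and only if $L^{-1}(L^\infty)\subset\mathrm{Lip}_0$.*

*(c) It holds for all admissible $f$ that are locally Lipschitz in $s$, uniformly in $x$, if and only if every ground state belongs to $\mathrm{Lip}_0$. If a ground state with potential $V$ does not, the principle fails for $f(x,s)=V(x)s+G'(s)$ with some $G\in C_c^\infty(\mathbb R)$.*

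For part (c) we need a uniform bound.

**Lemma 3.2** *Let $X$ be a Banach space, continuously embedded in $H_0^1$, which contains all ground states. Then for each $\Lambda$ there is $C$ such that $\|\phi\|_X\le C\|\phi\|_2$ for all ground states with $|V|\le\Lambda$.*

**Proof.** Let $\phi_k$ be such ground states with $\|\phi_k\|_2=1$. They are bounded in $H_0^1$, so $Tc=\sum c_k\phi_k$ defines a bounded map $\ell^1\to H_0^1$. If $c\ge0$, then $|LTc|\le\Lambda Tc$, so $Tc$ is zero or a ground state. Hence $T(\ell^1)\subset X$. By the closed graph theorem, $(\phi_k)$ is bounded in $X$. $\square$

**Proof of Theorem 3.1. 1.** Splitting right-hand sides into positive and negative parts, we see that stability is equivalent to
$$\|L^{-1}g_k\|_{\rm Lip}\to0\quad\text{whenever }(g_k)\text{ is bounded in }L^\infty\text{ and }g_k\to0\text{ a.e.}\tag{3.1}$$
Compactness implies (3.1), because $L^{-1}g_k\to0$ in $H_0^1$.

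Conversely, (3.1) implies that $L^{-1}:L^\infty\to\mathrm{Lip}_0$ is bounded. If it is not compact, there are $g_k\to0$ weakly-$*$ with $\|\nabla L^{-1}g_k\|_\infty>\epsilon>0$. Choose bounded vector fields $\Theta_k$ with $\|\Theta_k\|_1=1$, supported in balls of radius $1/k$, such that $\int\Theta_k\cdot\nabla L^{-1}g_k>\epsilon$. We may assume that the centers converge to a point $x_0$. Let $y_k\in H_0^1$ solve $Ly_k=-\operatorname{div}\Theta_k$. Then
$$\int_\Omega y_kg=\int_\Omega\Theta_k\cdot\nabla L^{-1}g\le\|L^{-1}g\|_{\rm Lip}\qquad\text{for }g\in L^\infty .$$
By (3.1), $(y_k)$ is bounded in $L^1$ and uniformly integrable. On each open set compactly contained in $\Omega\setminus\{x_0\}$ we have $Ly_k=0$ for large $k$. By the De Giorgi–Nash–Moser estimates, a subsequence converges locally uniformly in $\Omega\setminus\{x_0\}$, and hence in $L^1(\Omega)$. Then $\int y_kg_k\to0$, a contradiction. Together with Theorem 2.2, this proves (a).

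**2.** If $L^{-1}(L^\infty)\subset\mathrm{Lip}_0$, then $\|L^{-1}g\|_{\rm Lip}\le C\|g\|_\infty$ by the closed graph theorem. For equicontinuous $f$, the functions in Lemma 2.3 satisfy $\|\gamma_k\|_\infty\to0$. So $\|w_k\|_{\rm Lip}\to0$, and the principle follows from Lemma 1.1.

Otherwise there is a bounded $g\ge0$ with $v=L^{-1}g\notin\mathrm{Lip}_0$. We then apply Remark 2.1 with $u_0=0$, $v_k=v/k$ and $\gamma_k=g/k$. This proves (b).

**3.** If $f$ is locally Lipschitz, (2.1) gives $|Lw_k|\le\Lambda|w_k|$. So the $|w_k|$ are ground states with uniformly bounded potentials. If all ground states lie in $\mathrm{Lip}_0$, Lemma 3.2 gives $\|w_k\|_{\rm Lip}\to0$, and the principle follows.

Conversely, let $\phi\notin\mathrm{Lip}_0$ be a ground state. The form $Q(z)=\int A\nabla z\cdot\nabla z-Vz^2$ is nonnegative and vanishes only on multiples of $\phi$. By compactness, the nondecreasing function
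$$m(s)=\inf\{Q(z):z\in\mathcal B_1,\ \|z\|_\infty\ge s\}$$
is positive for $s>0$. Choose a smooth $G$ that vanishes outside $(0,1)$ and satisfies $0<G\le m/(2|\Omega|)$ on $(0,1)$. Then $\Phi(z)=\frac12Q(z)-\int G(z)\ge0$ on $\mathcal B_1$, while $\Phi(t\phi)<0$ for small $t>0$. $\square$

The function $G$ in the last step is flat at the origin, and in general this cannot be avoided. We call $f$ *analytic* if, for each $R$, the functions $f(x,\cdot)$ extend holomorphically to a common complex neighborhood of $[-R,R]$, with a common bound.

**Theorem 3.3** *Suppose that every ground state belongs to $W_0^{1,r}(\Omega)$ for all $r<\infty$. Then the principle holds for every admissible analytic $f$.*

The proof combines an analytic Lyapunov–Schmidt reduction, as in [16], with the Lipschitz truncation of [17].

**Proof. 1.** Suppose that $\Psi(z)=\Phi(u_0+z)-\Phi(u_0)\ge0$ on $\mathcal B_\delta$, but that $u_0$ is not an $H_0^1$ minimizer. Take $w_k$ from Lemma 2.3. For small $s$,
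$$f(x,u_0+s)-f(x,u_0)=sV(x,s),\qquad V(x,s)=\sum_{j\ge0}V_j(x)s^j,\qquad\|V_j\|_\infty\le C^{j+1}.$$
The second variation $Q(z)=\int A\nabla z\cdot\nabla z-V_0z^2$ is nonnegative, and
$$0>\Psi(w_k)\ge\tfrac12Q(w_k)-C\|w_k\|_\infty\|w_k\|_2^2 .$$
So the first eigenvalue of $L-V_0$ is $0$. Let $\phi>0$ be its eigenfunction with $\|\phi\|_2=1$, and let $\lambda_2>0$ be the second eigenvalue.

**2.** For small $t$ we solve, for $(\psi,\mu)\in L^\infty\times\mathbb R$,
$$\psi=L^{-1}\big[(V(x,t\psi)+\mu)\psi\big],\qquad\int_\Omega\psi^2=1 .$$
At $t=0$, $(\psi,\mu)=(\phi,0)$, the linearized system is
$$\dot\psi-L^{-1}(V_0\dot\psi+\dot\mu\phi)=g,\qquad2\int_\Omega\phi\dot\psi=c .$$
With $y=\dot\psi-g$, the first equation reads $(L-V_0)y=V_0g+\dot\mu\phi$. By the Fredholm alternative and Lemma 1.3(a), the system has a unique solution for each $(g,c)\in L^\infty\times\mathbb R$. The analytic implicit function theorem gives an analytic curve $(\psi_t,\mu_t)$ of solutions. The function $e(t)=\Psi(t\psi_t)$ is then analytic, and $e(0)=0$.

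For small $t$, the number $\mu_t$ is an eigenvalue of $L-V(x,t\psi_t)$ that lies below the second one. So $\psi_t$, which is close to $\phi$, is a ground state with uniformly bounded potential. By Lemma 3.2, $\|\psi_t\|_{W_0^{1,r}}\le C_r$ for every $r<\infty$.

**3.** By the intermediate value theorem, for large $k$ there is $t_k$ with $|t_k|\le\|w_k\|_2$ and $\int w_k\psi_{t_k}=t_k$. Put $v_k=t_k\psi_{t_k}$ and $y_k=w_k-v_k$. Then $\int y_k\psi_{t_k}=0$. It follows that
$$\Psi'(v_k)y_k=\mu_{t_k}\int_\Omega v_ky_k=0,\qquad Q(y_k)\ge(\lambda_2-o(1))\|y_k\|_2^2 .$$
Since $v_k,w_k\to0$ uniformly, Taylor's formula gives
$$0>\Psi(w_k)\ge e(t_k)+\tfrac12Q(y_k)-o(1)\|y_k\|_2^2\ge e(t_k).$$
Thus $t_k\ne0$ and $e\not\equiv0$. By analyticity, $e(t_k)\le-c|t_k|^m$ for some $c>0$ and some integer $m$.

**4.** Fix $r>\max\{n+1,2m\}$ and extend $v_k$ by zero. Let $N_k=(\mathcal M|\nabla v_k|^{n+1})^{1/(n+1)}$, where $\mathcal M$ is the maximal operator. Then $\|N_k\|_r\le C|t_k|$. Morrey's inequality gives $|v_k(x)-v_k(y)|\le C_nN_k(x)|x-y|$ for all $x,y$.

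Hence $v_k$ is $\delta$-Lipschitz on $\{N_k\le\delta/C_n\}\cup(\mathbb R^n\setminus\Omega)$, and this restriction extends to some $z_k\in\mathcal B_\delta$. We have
$$\|\nabla(z_k-v_k)\|_2^2\le C\int_{\{N_k>\delta/C_n\}}N_k^2\le C\delta^{2-r}|t_k|^r .$$
As $\Psi$ is Lipschitz on bounded subsets of $H_0^1$, we get $\Psi(z_k)\le-c|t_k|^m+C|t_k|^{r/2}<0$ for large $k$. This is a contradiction. $\square$

**Corollary 3.4** *If $\Omega$ is of class $C^1$ and $A\in C(\overline\Omega)$, the principle holds for every admissible analytic $f$. There is such an $A$ on the unit ball for which it fails for some $f(x,s)=V(x)s+G'(s)$ with $V$ and $G$ smooth.*

**Proof.** Under these hypotheses $L^{-1}(L^\infty)\subset W_0^{1,r}$ for all $r<\infty$ [18]. So Theorem 3.3 applies.

Jin, Maz'ya and Van Schaftingen [19, proof of Proposition 1.5] give a continuous elliptic $A$ on the closed unit ball, smooth away from $0$, for which $u=x_1\log(r_0/|x|)$ solves $Lu=0$, with $r_0$ a large constant. Let $\phi_1>0$ be the first eigenfunction of $L$. Let $\zeta$ be a smooth cutoff function, equal to $1$ near $0$ and compactly supported in the ball, and let $C>\sup|u|$.

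Then $\phi=\zeta(C+u)+(1-\zeta)\phi_1$ is positive and not Lipschitz. The quotient $V=L\phi/\phi$ is smooth, zero near the origin and constant near the boundary. Theorem 3.1(c) gives the second assertion. $\square$

## 4 The $\Delta_p$ operator and other autonomous integrands

We now let $W=W(\xi)$. For the $p$-Laplacian, the criterion becomes a condition on boundary decay.

**Theorem 4.1** *Let $W=|\xi|^p/p$ and $u_*=0$. The following are equivalent, where $(g_k)$ ranges over all sequences that are bounded in $L^\infty$ and converge a.e. to some $g_0$.*

*(i) The principle holds for all admissible $f$.*

*(ii) $\|(Sg_k-Sg_0)/d\|_\infty\to0$.*

*(iii) $\|Sg_k-Sg_0\|_{\rm Lip}\to0$.*

**Proof.** By Theorem 2.2, (iii) implies (i), and (i) implies stability. Stability implies (ii), because $Sg_k$ lies between the two functions $S(g_0\pm|g_k-g_0|)$.

Assume (ii), and let $|g_k|\le M$. Since $S(M/j)=j^{-1/(p-1)}S(M)$, condition (ii) gives $S(M)\le Cd$. Hence $|Sg_k|\le Cd$. For $x\in\Omega$, consider the functions
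$$U_k(y)=\frac{Sg_k(x+d(x)y)}{d(x)},\qquad k\ge0 .$$
They are bounded on $B_1$ and have bounded $p$-Laplacian, uniformly in $x$ and $k$. By the interior estimate of [20], they are uniformly bounded in $C^{1,\beta}(B_{1/2})$ for some $\beta>0$. By (ii), $\|U_k-U_0\|_\infty\to0$ uniformly in $x$. Interpolation gives $|\nabla(U_k-U_0)(0)|\to0$ uniformly in $x$. With (ii), this proves (iii). $\square$

Stability compares two solutions, and does not mention the continuity of a gradient. For autonomous integrands it nevertheless implies this continuity.

**Theorem 4.2** *Let $W=W(\xi)$ satisfy (1.1), with $\nabla W$ locally Hölder continuous of exponent $\alpha\in(0,1]$. Suppose that $u_0=Sg_0$ has bounded gradient and satisfies the equivalent conditions of Theorem 2.1. Then $u_0\in C^1(\Omega)$.*

*In particular, if $u_*=0$ and the principle holds for all admissible $f$, then $Sg\in\mathrm{Lip}_0\cap C^1(\Omega)$ for every $g\in L^\infty$.*

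We glue a translate of $u_0$ to $u_0$ by an obstacle problem. The contact set is then found by an energy method of the kind described in [21].

**Proof. 1.** Let $|\nabla u_0|\le R$. Fix $\delta\in(0,1)$ and a ball $B_{2r}\subset\subset\Omega$. By stability there is $\epsilon\in(0,1)$ such that
$$w\ge0,\quad\gamma\in\partial E(w),\quad|\gamma|\le2\|g_0\|_\infty+1,\quad\|\gamma\|_1\le2\epsilon|\Omega|\quad\Longrightarrow\quad w\in\mathcal B_\delta.\tag{4.1}$$
Extend $g_0$ by zero. For small $h\in\mathbb R^n\setminus\{0\}$ write $u_h=u_0(\cdot+h)$, $g_h=g_0(\cdot+h)$ and $\rho=|g_h-g_0|+\epsilon$. Then $\|\rho\|_1\le2\epsilon|\Omega|$, so the function $b=S(g_0+\rho)-u_0\ge0$ lies in $\mathcal B_\delta$.

On $\Omega_h=\{x\in\Omega:d>|h|\}$ put $\psi=u_h-u_0+(R+3)|h|$. Then
$$3|h|\le\psi\le(2R+3)|h| .$$
Let $w$ minimize $E(z)-\int\rho z$ among all $z$ with $z\le\psi$ in $\Omega_h$. By (E3), $0\le w\le b$.

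**2.** We claim that $w\in\mathcal B_\delta$. Given $z$ with $E(z)<\infty$, let $z_1=z\wedge b$. By (E1), $E(z)-E(z_1)=E(z\vee b)-E(b)\ge0$.

The function $y=(z_1-\psi)^+$ vanishes where $d<3|h|$, because $b\le\delta d$. We extend it by zero and put $z_2=z_1-y$. Then $z_2$ satisfies the constraint, and $\nabla(u_0+z_2)=\nabla u_h$ on $\{y>0\}$. Therefore
$$E(z_1)=E(z_2)+E(y(\cdot-h))+\int_\Omega(g_h-g_0)y\ge E(w)-\int_\Omega\rho\,(|z_2-w|+y).$$
Since $w\le\psi$ in $\Omega_h$ and $w\le b$, we have $|z_2-w|+y=|z_1-w|\le|z-w|$. The claim follows from (E4) and (4.1).

**3.** We show that $v=\psi-w\ge0$ vanishes in $B_r$ when $h$ is small. Put
$$\xi_1=\nabla u_h,\qquad\xi_2=\nabla(u_0+w),\qquad H=\nabla W(\xi_1)-\nabla W(\xi_2).$$
Then $|\xi_i|\le R+1$ and $\nabla v=\xi_1-\xi_2$. Let $0\le\zeta\le1$ be a smooth cutoff function in $B_{2r}$. For $0\le t\le1$, the function $w+t\zeta^2v$ satisfies the constraint. Subtracting the resulting variational inequality from the equation for $u_h$, we get
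$$\int H\cdot\nabla(\zeta^2v)\le\int(g_h-g_0-\rho)\zeta^2v\le-\epsilon\int\zeta^2v.\tag{4.2}$$
For $|\omega|\le1$, convexity and Hölder continuity give
$$-H\cdot(\nabla v+\omega)\le W(\xi_1+\omega)+W(\xi_2-\omega)-W(\xi_1)-W(\xi_2)\le H\cdot\omega+C|\omega|^{1+\alpha}.$$
So $H\cdot(\nabla v+2\omega)\ge-C|\omega|^{1+\alpha}$. This also holds for $|\omega|>1$, because $H$ is bounded and $H\cdot\nabla v\ge0$. We take $\omega=v\nabla\zeta/\zeta$ where $\zeta>0$. Then (4.2) yields
$$\epsilon\int\zeta^2v\le C\int v^{1+\alpha}|\nabla\zeta|^{1+\alpha}.$$

Let $I(t)=\int_{B_t}v$. The function $v$ is $(2R+1)$-Lipschitz and $0\le v\le C|h|$. Hence $\sup_{B_t}v\le CI(t)^{1/(n+1)}$ for $r\le t\le2r$ and $h$ small. It follows that
$$I(s)\le C\epsilon^{-1}(t-s)^{-1-\alpha}I(t)^{1+\frac\alpha{n+1}},\qquad r\le s<t\le2r,$$
with $C$ independent of $h$. Since $I(2r)\le C|h|$, Lemma 1.4 applied to $Y(\tau)=I(2r-\tau r)$ gives $I(r)=0$ for small $h$.

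**4.** Thus $|\nabla u_h-\nabla u_0|=|\nabla w|\le\delta$ a.e. in $B_r$ for all small $h$. As $\delta$ is arbitrary, the mollifications of $\nabla u_0$ converge uniformly in $B_r$. So $u_0\in C^1(\Omega)$. The last assertion follows from Theorem 2.2. $\square$

Mooney [9] proved that
$$u_0(x)=\frac{x_1^2+x_2^2-x_3^2-x_4^2}{|x|},\qquad x\in\mathbb R^4,\tag{4.3}$$
minimizes a functional with a uniformly convex $C^1$ integrand. We need the gradient of the integrand to be Hölder continuous, so we give a direct construction in the appendix.

**Lemma 4.3** *There is a uniformly convex $W\in C^{1,1/3}_{\rm loc}(\mathbb R^4)$, with $W(0)=0$ and $c|\xi|^2\le W(\xi)\le C(1+|\xi|^2)$, such that (4.3) is a weak solution of $\operatorname{div}\nabla W(\nabla u)=0$.*

**Corollary 4.4** *For this $W$ there is a bounded Carathéodory function $f$ such that, in the unit ball of $\mathbb R^4$, the function (4.3) is a $C_0^1$ minimizer of $\int W(\nabla u)-F(x,u)$ and is not an $H_0^1$ minimizer.*

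**Proof.** Take $p=2$ and $u_*=u_0$. By convexity $u_0=S0$. It is Lipschitz and not $C^1$. By Theorem 4.2, condition (iii) of Theorem 2.1 fails. $\square$

## 5 Appendix

**Proof of Lemma 1.1.** Extension by zero embeds $C_0^1$ continuously in $\mathrm{Lip}_0$, which gives one implication. For the other, let $z\in\mathcal B_\delta$. The function $\operatorname{sign}(z)(|z|-1/j)^+$ has compact support in $\Omega$. Mollifying it, we find $z_j\in C_c^\infty(\Omega)\cap\mathcal B_\delta$ with $z_j\to z$ uniformly and $\nabla z_j\to\nabla z$ a.e. Then $\|z_j\|_{C_0^1}\le C\delta$. By (1.2) and dominated convergence, $\Phi(u_0+z_j)\to\Phi(u_0+z)$. $\square$

**Proof of Lemma 1.2.** Let
$$m(x,\eta)=\tfrac12W(x,\nabla u+\eta)+\tfrac12W(x,\nabla u)-W(x,\nabla u+\tfrac\eta2).$$
This function is continuous in $\eta$, positive for $\eta\ne0$, and nondecreasing along rays from $0$. Lower semicontinuity of $J$ gives $J(u_k)\to J(u)$ and $\int m(x,\nabla u_k-\nabla u)\to0$. So every subsequence has a further subsequence along which $\nabla u_k\to\nabla u$ a.e. Scheffé's lemma gives $W(x,\nabla u_k)\to W(x,\nabla u)$ in $L^1$. By (1.1), $(|\nabla u_k|^p)$ is then uniformly integrable, and Vitali's theorem completes the proof. $\square$

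**Proof of Lemma 1.3. 1.** Let $u\in u_*+W_0^{1,p}$ and $m\ge1+\sup_\Omega|u_*|$. Put $Y(t)=\int_{\{u>t\}}u^q$, and suppose that
$$\int_{\{u>t\}}W(x,\nabla u)\le C_0Y(t)\qquad\text{for }m\le t\le2m.\tag{5.1}$$
For $m\le t<s\le2m$ we have $u\le\frac{2m}{s-t}(u-t)$ on $\{u>s\}$. The Sobolev inequality for $(u-t)^+\in W_0^{1,p}$ and (1.1) give
$$Y(s)\le C\Big(\frac m{s-t}\Big)^qY(t)^{q/p}.$$
By Lemma 1.4, $u\le2m$ provided $Y(m)\le\epsilon_0$, where $\epsilon_0>0$ does not depend on $m$ or $u$.

**2.** In case (a), comparing $u$ with $u\wedge t$ gives (5.1) with $C_0$ independent of $m$. Since $Y(m)\to0$ as $m\to\infty$, $u$ is bounded above. It is bounded below in the same way.

**3.** In case (b) take $m=1+\sup_\Omega|u_*|+\|u_0\|_\infty$. Since $u_k\to u_0$ in $L^q$, we have $\int_{\{|u_k|>m\}}|u_k|^q\to0$. Suppose that $\Phi(u_k\wedge t)>\Phi(u_k)$ for all $t\in[m,2m]$. Then $u_k$ satisfies (5.1), so $u_k\le2m$ if $k$ is large. This contradicts the strict inequality at $t=2m$.

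Hence truncation from above at some level in $[m,2m]$ does not increase $\Phi$. We then truncate from below in the same way to obtain $\tilde u_k$. $\square$

**Proof of Lemma 4.3. 1.** Let $T=\operatorname{diag}(1,1,-1,-1)$. For $|x|=1$ put
$$t(x)=Tx\cdot x,\qquad\xi(x)=\nabla u_0(x)=2Tx-t(x)x,\qquad\sigma(x)=Tx+\tfrac13t(x)x .$$
Extend these functions homogeneously of degree zero. The two terms of $\sigma$ have divergences $-t/|x|$ and $t/|x|$. As $\sigma$ is bounded, it is weakly divergence free in $\mathbb R^4$. It remains to find $W$ with $\nabla W(\xi(x))=\sigma(x)$.

**2.** For unit vectors $x\ne y$ let $\Xi=\xi(y)-\xi(x)$ and
$$b=\tfrac14|\xi(y)|^2-\tfrac14|\xi(x)|^2-\sigma(x)\cdot\Xi=\tfrac14|\Xi|^2-\tfrac56\,t(x)\,x\cdot\Xi .$$
We claim that
$$b\ge\tfrac1{88}|\Xi|^2+\tfrac1{48}|x-y|^4.\tag{5.2}$$
Write $x=e\cos\vartheta-e'\sin\vartheta$ and $y=e\cos\vartheta+e'\sin\vartheta$, with $e,e'$ orthonormal. Set $D=|x-y|^2=4\sin^2\vartheta$ and
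$$\tau=t(e'),\quad\nu=Te\cdot e',\quad k=\sqrt{1-\nu^2},\quad a=t(e)\cos^2\vartheta+\tau\sin^2\vartheta,\quad\beta=\nu\sin2\vartheta .$$
Then $t(x)=a-\beta$, $t(y)=a+\beta$ and $\beta^2\le\nu^2D$. Since $T$ is an isometry, $|a|,|\tau|\le k$. Expanding, we find
$$x\cdot\Xi=D\Big(\frac{a+\beta}2-\tau\Big),\qquad|\Xi|^2=D\,(4k^2+\nu^2D-4a\tau+a^2-\beta^2).$$
Hence $b=DZ/4$, where
$$\begin{aligned}Z&=4k^2+\nu^2D-\tfrac23a\tau-\tfrac23a^2+\tfrac23\beta^2-\tfrac{10}3\tau\beta\\&\ge k^2+\tfrac53(k-|\beta|)^2+(\nu^2D-\beta^2).\end{aligned}$$
It follows that $k^2\le Z$ and $\nu^2D\le2Z$. So $D=k^2D+\nu^2D\le6Z$ and $|\Xi|^2\le11DZ$. These two bounds give (5.2).

**3.** We use the extension formula of [22]. Let $c=1/88$, and define the affine functions
$$\ell_x(\eta)=\tfrac14|\xi(x)|^2+\sigma(x)\cdot(\eta-\xi(x))+c|\eta-\xi(x)|^2-c|\eta|^2 .$$
Their slopes $\sigma(x)-2c\,\xi(x)$ are Lipschitz on the sphere. By (5.2) and Young's inequality,
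$$\ell_x(\eta)-\ell_y(\eta)\le-\tfrac1{48}|x-y|^4+C|x-y|\,|\eta-\xi(y)|\le M|\eta-\xi(y)|^{4/3}$$
for some $M$. Let $W_0$ be the convex envelope of $m(\eta)=\min_{|y|=1}\{\ell_y(\eta)+M|\eta-\xi(y)|^{4/3}\}$. Then
$$\ell_x(\eta)\le W_0(\eta)\le\ell_x(\eta)+M|\eta-\xi(x)|^{4/3},$$
so $\nabla W_0(\xi(x))=\sigma(x)-2c\,\xi(x)$.

We have $m(\eta+\omega)+m(\eta-\omega)-2m(\eta)\le C|\omega|^{4/3}$. Therefore $\frac12\big(W_0(\cdot+\omega)+W_0(\cdot-\omega)-C|\omega|^{4/3}\big)$ is a convex minorant of $m$, and so it is at most $W_0$. Thus the second differences of $W_0$ lie between $0$ and $C|\omega|^{4/3}$, which gives $W_0\in C^{1,1/3}_{\rm loc}$.

Since $\xi$ and $\sigma$ are odd, $W_0$ is even, and hence it is smallest at $0$. The function $W(\eta)=W_0(\eta)-W_0(0)+c|\eta|^2$ has all the required properties. $\square$
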